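\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\bfj}{\mathbf{j}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bftheta}{{\boldsymbol\theta}}
\newcommand{\ek}{\mathrm{e}^{\mathrm{i}\bfk\cdot\bftheta}}
\newcommand{\glt}{\sim_{\mathrm{GLT}}^{\Omega}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

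\begin{document}

\title[The $*$-algebra of unbounded GLT as a corner]{The $*$-algebra of unbounded GLT as a corner: a short proof of its foundations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Unbounded Generalized Locally Toeplitz (GLT) sequences were introduced by Adriani and Schiavoni-Piazza to describe discretizations of differential problems on an open set $\Omega\subset\R^d$ of finite measure. These authors proved that such sequences form a $*$-algebra, stable under pseudo-inversion when the symbol is non-zero almost everywhere. They also proved that, once sequences at distance zero are identified, the symbol map is an isometry onto the scalar measurable functions on $\Omega\times[-\pi,\pi]^d$. We give a short proof of both results. We build one algebra from band matrices on the whole lattice, and we show that the classical, reduced and unbounded GLT classes are corners of it. From GLT theory we take only the description of classical GLT sequences as limits of band matrix-sequences, which serves as their definition.

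\medskip
\noindent\textit{Keywords:} GLT matrix-sequences, unbounded domains, approximating classes of sequences, convergence in measure, method of moments.

\section{Introduction}

Discretizing a differential problem on finer and finer grids produces matrices of growing size, whose spectra govern the behavior of iterative solvers. When the problem is set on a hypercube, these spectra can be described through the theory of Generalized Locally Toeplitz (GLT) sequences, which originates in \cite{Tilli,S03} and is presented in the books \cite{GS1,GS2}. The theory attaches to a matrix-sequence a function of space and frequency, called its symbol. Symbols respect sums, products, and limits in the sense of approximating classes of sequences (a.c.s.).

Several works have enlarged this picture. In \cite{B17}, Barbarino showed that the GLT algebra is isometric to a space of measurable functions. Reduced GLT sequences, proposed in \cite{S03,S06} and developed in \cite{B22}, cover bounded domains. The generalized a.c.s. (g.a.c.s.) of \cite{gacs} allow the approximating matrices to be smaller than the approximated ones. On this basis, Adriani and Schiavoni-Piazza \cite{AS} defined the class $\mathcal G_\Omega$ of unbounded GLT sequences over an open set $\Omega$ of finite measure with negligible boundary.

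Our purpose is to give a simpler proof of their two main results, \cite[Theorems 1.1 and 1.2]{AS}. The definitions are recalled in Section \ref{sec-prel}. As in \cite{AS}, symbols are complex-valued, and $\{A_\bfn\}_\bfn\glt f$ means that $\{A_\bfn\}_\bfn\in\mathcal G_\Omega$ with canonical symbol $f$.

\begin{thm}\label{thm-algebra}
Let $\Omega\subset\R^d$ be a non-empty open set of finite measure. Suppose that $\{A_\bfn\}_\bfn\glt f$ and $\{A'_\bfn\}_\bfn\glt g$. Then
\begin{itemize}
\item[(i)] $\{A_\bfn^*\}_\bfn\glt\bar f$;
\item[(ii)] $\{\alpha A_\bfn+\beta A'_\bfn\}_\bfn\glt\alpha f+\beta g$ for all $\alpha,\beta\in\C$;
\item[(iii)] $\{A_\bfn A'_\bfn\}_\bfn\glt fg$;
\item[(iv)] if $f\ne0$ almost everywhere, the Moore--Penrose pseudo-inverses satisfy $\{A_\bfn^\dagger\}_\bfn\glt f^{-1}$.
\end{itemize}
\end{thm}

In the second statement, $\sim_d$ identifies sequences at a.c.s. distance zero.

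\begin{thm}\label{thm-isometry}
Let $\Omega\subset\R^d$ be a non-empty open set of finite measure. Every element of $\mathcal G_\Omega$ has a unique canonical symbol, up to equality almost everywhere, and the symbol map
\[
\Phi_\Omega:(\mathcal G_\Omega/{\sim_d},\,d_{a.c.s.})\longrightarrow\bigl(L^0(\Omega\times[-\pi,\pi]^d),\,d_{m,\Omega}\bigr)
\]
is a surjective isometry.
\end{thm}

We do not assume that $\partial\Omega$ is negligible. That this hypothesis can be dropped was already remarked in \cite[Section 8(b)]{AS}.

The proof in \cite{AS} starts from the algebra properties of classical GLT sequences and from the isometry of \cite{B17}. It carries them first to general hypercubes, then to bounded domains, and finally to $\Omega$. Along the way one has to check that various restriction and extension maps are compatible, that symbols do not depend on the choices made, and that distances rescale correctly.

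We avoid these transfers by placing all matrices on the whole lattice and measuring them with one distance. Let $\Gamma$ be the closure of the set of pairs formed by a band matrix-sequence, with continuous compactly supported coefficients, and its symbol. Band matrices on the whole lattice commute asymptotically in norm. It follows that $\Gamma$ is a $*$-algebra, and a trace computation gives the isometry. Each domain $U$ then defines a projection $e_U\in\Gamma$, and the GLT class over $U$ turns out to be the corner $e_U\Gamma e_U$. The classical algebra and isometry theorems, the theory of reduced GLT, and the lemmas of \cite{AS,gacs} are not used.

The individual tools are known. The method of moments for variable-coefficient Toeplitz matrices goes back to Kac, Murdock and Szeg\H{o} \cite{KMS}; see also \cite{BAM}. Treating GLT sequences as a closed algebra of pairs, the diagonal argument for completeness, and the passage from singular value distributions to distances all appear in \cite{B17}. Cutting down by the characteristic function of a domain is the basic operation of \cite{B22,AS}. Continuity of products is a standard part of a.c.s. theory \cite{GS1}, parallel to that in Nelson's measure topology \cite{Nelson}. What we add is the single ambient algebra, and the observation that it makes the intermediate theories unnecessary.

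Section \ref{sec-prel} fixes notation and recalls the definitions. Section \ref{sec-whole} constructs $\Gamma$. Section \ref{sec-UGLT} identifies its corners and proves the two theorems. Section \ref{sec-final} contains final comments.

\section{Notation and preliminaries}\label{sec-prel}

We write $\T=[-\pi,\pi]^d$ and denote Lebesgue measure by $|\cdot|$. The symbol $\|\cdot\|$ is the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros. The set $\Omega$ of Theorems \ref{thm-algebra} and \ref{thm-isometry} is fixed throughout.

\subsection{Multi-indices and grids}

The multi-index $\bfn\in\mathbb N^d$ runs through a fixed sequence with $\min\bfn\to\infty$. Operations on multi-indices are componentwise. Set $N(\bfn)=n_1\cdots n_d$, and order the lattice $\Theta_\bfn=\{\bfi/\bfn:\bfi\in\Z^d\}$ lexicographically.

A \emph{region} is either a hypercube $Q=\bfy+(0,l]^d$, with $\bfy\in\Z^d$ and $l\in\mathbb N$, or a non-empty open set $U$ of finite measure. Following \cite{AS}, their grids are
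\[
\Theta_{\bfn,Q}=\Theta_\bfn\cap Q,\qquad
\Theta_{\bfn,U}=\Bigl\{\bfz\in\Theta_\bfn:\ \bfz+\prod_j\bigl(-\tfrac1{n_j},\tfrac1{n_j}\bigr)\subset U\Bigr\}.
\]
For a region $U$ let $d_\bfn^U=\#\Theta_{\bfn,U}$, and abbreviate $d_\bfn=d_\bfn^\Omega$.

\begin{lem}\label{lem-count}
For every region $U$, the number $d_\bfn^U$ is finite and $d_\bfn^U/N(\bfn)\to|U|$.
\end{lem}

\begin{proof}
For a hypercube, $d_\bfn^U=l^dN(\bfn)$. For $U$ open, the cells $\bfz+\prod_j(-1/n_j,0]$ with $\bfz\in\Theta_{\bfn,U}$ are disjoint subsets of $U$ of measure $1/N(\bfn)$. A point $\bfx\in U$ lies in their union as soon as $2/\min\bfn$ is smaller than the sup-norm distance from $\bfx$ to $\R^d\setminus U$. Dominated convergence gives the claim.
\end{proof}

In particular $d_\bfn>0$ except for finitely many $\bfn$, which we ignore.

\subsection{Approximating classes of sequences and convergence in measure}

Let $\M$ be the $*$-algebra of sequences $A=\{A_\bfn\}_\bfn$, where $A_\bfn$ is indexed by $\Theta_\bfn\times\Theta_\bfn$ and has finitely many non-zero entries. For such a matrix $X$, the Eckart--Young theorem gives
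\begin{equation}\label{eq-p}
p(X):=\inf_S\Bigl\{\frac{\rank S}{d_\bfn}+\|X-S\|\Bigr\}
=\inf_{s>0}\Bigl\{s+\frac{\#\{i:\sigma_i(X)>s\}}{d_\bfn}\Bigr\}.
\end{equation}
Both expressions equal $\min_{i\ge1}\{(i-1)/d_\bfn+\sigma_i(X)\}$. Put $\rho(A)=\limsup_\bfn p(A_\bfn)$.

Let $\mu$ be Lebesgue measure on $\R^d\times\T$ divided by $(2\pi)^d|\Omega|$. Let $L^0$ be the $*$-algebra of complex measurable functions on $\R^d\times\T$, modulo equality almost everywhere, and put
\begin{equation}\label{eq-q}
q(f):=\inf_F\Bigl\{\mu(F)+\esssup_{F^c}|f|\Bigr\}=\inf_{s>0}\bigl\{s+\mu(|f|>s)\bigr\}.
\end{equation}

We work in the $*$-algebra of pairs $\X=\M\times L^0$, with
\[
\nu(A,f)=\max\{\rho(A),q(f)\}\in[0,\infty].
\]
For $u,v\in\X$ with finite $\nu$ and $\lambda\in\C$, we have $\nu(u^*)=\nu(u)$ and
\begin{gather}
\nu(u+v)\le\nu(u)+\nu(v),\qquad \nu(\lambda u)\le\max\{1,|\lambda|\}\,\nu(u),\label{eq-sum}\\
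\nu(uv)\le\nu(u)+\nu(v)+\nu(u)\nu(v).\label{eq-prod}
\end{gather}
These follow from the first expressions in \eqref{eq-p} and \eqref{eq-q}. For \eqref{eq-prod}, if $X=S+E$ and $X'=S'+E'$, then $XX'-EE'=SX'+ES'$ has rank at most $\rank S+\rank S'$. For functions, take the union of the two exceptional sets. Limits and closures in $\X$ refer to the extended pseudo-metric $\nu(u-v)$.

For a region $U$, let $P_\bfn^U$ be the coordinate projection onto $\Theta_{\bfn,U}$, and set
\[
e_U=\bigl(\{P_\bfn^U\}_\bfn,\mathbf 1_{U\times\T}\bigr),\qquad \X_U=e_U\X e_U.
\]
We identify matrices indexed by $\Theta_{\bfn,U}$, and functions on $U\times\T$, with their extensions by zero. The extension operators of \cite{AS} then become inclusions. Restriction to $U$ becomes the map $u\mapsto e_Uue_U$, which does not increase $\nu$.

Recall that sequences $B_t$ of size $d^U_\bfn$ form an \emph{a.c.s.} for a sequence $A$ of the same size if, for each $t$ and all large $\bfn$, the matrix $A_\bfn-B_{\bfn,t}$ is the sum of a matrix of rank at most $c(t)d_\bfn^U$ and a matrix of norm at most $\omega(t)$, where $c(t),\omega(t)\to0$. Since $d_\bfn^U/d_\bfn\to|U|/|\Omega|$, this says exactly that $\rho(A-B_t)\to0$. Thus convergence in $\X_U$ means a.c.s. convergence of the matrices together with convergence in measure of the functions. On $\X_\Omega$, the distances of Theorem \ref{thm-isometry} are, by their definitions,
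\[
d_{a.c.s.}(A,A')=\rho(A-A'),\qquad d_{m,\Omega}(f,g)=q(f-g).
\]

If $V\subset U$ are regions and $V$ is open, then $\Theta_{\bfn,V}\subset\Theta_{\bfn,U}$, so $e_Ue_V=e_Ve_U=e_V$. The matrix $P^U_\bfn-P^V_\bfn$ has rank $d_\bfn^U-d_\bfn^V$. Hence Lemma \ref{lem-count} gives, for every $u\in\X$,
\begin{equation}\label{eq-cut}
\nu\bigl((e_U-e_V)u\bigr)\le\frac{|U\setminus V|}{|\Omega|},\qquad
\nu\bigl(u(e_U-e_V)\bigr)\le\frac{|U\setminus V|}{|\Omega|}.
\end{equation}

We repeat the short proof of the following fact from \cite[Theorem 2.1]{B17}.

\begin{lem}\label{lem-complete}
Every $\rho$-Cauchy sequence $(B_m)_m$ in $\M$ has a limit.
\end{lem}

\begin{proof}
After passing to a subsequence, there are $r_1<r_2<\cdots$ such that $p(B_{\bfn,m+1}-B_{\bfn,m})<2^{-m}$ whenever $\min\bfn\ge r_m$. Set $A_\bfn=B_{\bfn,m}$ if $r_m\le\min\bfn<r_{m+1}$, and $A_\bfn=0$ if $\min\bfn<r_1$. Telescoping gives $\rho(A-B_m)\le2^{1-m}$.
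\end{proof}

\subsection{Classical, reduced and unbounded GLT sequences}

We phrase the definitions in terms of pairs (sequence, symbol), so that uniqueness of symbols is not presupposed.

\begin{defn}[GLT over a hypercube]\label{def-cube}
Let $Q=\bfy+(0,l]^d$. For $a\in C(\overline Q)$ let $D_\bfn^Q(a)=\diag(a(\bfz))_{\bfz\in\Theta_{\bfn,Q}}$, and let $T_{l\bfn}(\ek)=[\delta_{\bfi-\bfj,\bfk}]_{\bfi,\bfj=\mathbf 1}^{l\bfn}$. A \emph{GLT pair over $Q$} is a limit in $\X_Q$ of pairs
\begin{equation}\label{eq-basic}
\Bigl(\Bigl\{\sum_\bfk D^Q_\bfn(a_\bfk)\,T_{l\bfn}(\ek)\Bigr\}_\bfn,\ \sum_\bfk a_\bfk(\bfx)\ek\Bigr),
\end{equation}
where the sums are finite and $a_\bfk\in C(\overline Q)$.
\end{defn}

For $Q=(0,1]^d$ this is one of the standard equivalent descriptions of classical GLT sequences and their symbols. See \cite[Theorem 8.6]{GS1}, on which \cite{AS} also relies, and \cite[Chapter 5]{GS2} for $d>1$. For general $Q$, \cite[Definition 3.1]{AS} transports the classical class with index $l\bfn$ through $\bfx\mapsto\bfy+l\bfx$. This map sends the sampling point $\bfi/(l\bfn)$ to $\bfy+\bfi/\bfn$, so it yields Definition \ref{def-cube}.

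\begin{defn}[Reduced GLT, {\cite[Section 4]{AS}}]\label{def-reduced}
Let $V$ be a non-empty bounded open set with $|\partial V|=0$, and let $Q\supset V$ be a hypercube. A \emph{reduced GLT pair over $V$} is the restriction $e_Vue_V$ of a GLT pair $u$ over $Q$.
\end{defn}

A \emph{regular exhaustion} of $\Omega$ is an increasing family $\{\Omega_t\}_t$ of non-empty bounded open sets with $|\partial\Omega_t|=0$ and union $\Omega$. One always exists: write $\Omega$ as a countable union of open balls and take the union of the first $t$ of them.

\begin{defn}[Unbounded GLT, {\cite[Section 6.1]{AS}}]\label{def-unbounded}
A pair $(A,f)\in\X_\Omega$ is an \emph{unbounded GLT pair} if there are a regular exhaustion $\{\Omega_t\}_t$ and reduced GLT pairs $(B_t,f_t)$ over $\Omega_t$ such that
\begin{itemize}
\item[(a)] $f_t=f$ almost everywhere on $\Omega_t\times\T$;
\item[(b)] the sequences $B_t$, extended by zero, form an a.c.s. for $A$;
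\item[(c)] $d_\bfn-d_\bfn^{\Omega_t}\le m(t)d_\bfn$ for each $t$ and all large $\bfn$, with $m(t)\to0$;
\item[(d)] if all the $A_\bfn$ are Hermitian, so are all the $B_{\bfn,t}$.
\end{itemize}
In this case we write $A\glt f$, and $\mathcal G_\Omega$ is the set of all such $A$.
\end{defn}

Conditions (b)--(d) spell out the requirement in \cite{AS} that $\{B_t\}_t$ be a g.a.c.s. for $A$, with structure matrices given by the permutations that place $\Theta_{\bfn,\Omega_t}$ inside $\Theta_{\bfn,\Omega}$.

\section{A GLT algebra over the whole space}\label{sec-whole}

\subsection{Band matrix-sequences}

Let $\mathcal P$ be the $*$-algebra of finite sums
\[
\varphi(\bfx,\bftheta)=\sum_{\bfk\in\Z^d}a_\bfk(\bfx)\ek,\qquad a_\bfk\in C_c(\R^d).
\]
On $\ell^2(\Theta_\bfn)$ consider the diagonal matrix $D_\bfn(a)=\diag(a(\bfz))_{\bfz\in\Theta_\bfn}$ and the unitary shift $(J_\bfn^\bfk)_{\bfx,\bfz}=\delta_{\bfx-\bfz,\bfk/\bfn}$. Define
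\[
K_\bfn(\varphi)=\sum_\bfk D_\bfn(a_\bfk)J_\bfn^\bfk,\qquad K(\varphi)=\{K_\bfn(\varphi)\}_\bfn\in\M.
\]
For fixed $\varphi$, these matrices have norm at most $\sum_\bfk\|a_\bfk\|_\infty$ and rank $O(N(\bfn))=O(d_\bfn)$.

\begin{lem}\label{lem-band}
For all $\varphi,\psi\in\mathcal P$,
\begin{itemize}
\item[(i)] $\|K_\bfn(\varphi)K_\bfn(\psi)-K_\bfn(\varphi\psi)\|\to0$ and $\|K_\bfn(\varphi)^*-K_\bfn(\bar\varphi)\|\to0$;
\item[(ii)] $\rho(K(\varphi))=q(\varphi)$.
\end{itemize}
\end{lem}

\begin{proof}
We have $J_\bfn^\bfk D_\bfn(a)=D_\bfn(a(\cdot-\bfk/\bfn))J_\bfn^\bfk$. Hence $\|J_\bfn^\bfk D_\bfn(a)-D_\bfn(a)J_\bfn^\bfk\|\to0$ by uniform continuity of $a$, and (i) follows term by term.

For (ii), the trace is a Riemann sum. If $\psi=\sum_\bfk b_\bfk\ek$, Lemma \ref{lem-count} gives
\[
\frac{\tr K_\bfn(\psi)}{d_\bfn}=\frac{N(\bfn)}{d_\bfn}\cdot\frac1{N(\bfn)}\sum_{\bfz\in\Theta_\bfn}b_{\mathbf 0}(\bfz)\longrightarrow\frac1{|\Omega|}\int_{\R^d}b_{\mathbf 0}=\int\psi\,d\mu.
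\]
Write $X_\bfn=K_\bfn(\varphi)$, and choose $M>0$ bounding $|\varphi|$ and all the $\|X_\bfn\|$. For $j\ge1$, the matrix $(X_\bfn^*X_\bfn)^j-K_\bfn(|\varphi|^{2j})$ has norm $o(1)$ by (i), and it has rank $O(d_\bfn)$. Its trace is therefore $o(d_\bfn)$, so that
\begin{equation}\label{eq-moments}
\frac1{d_\bfn}\sum_iG(\sigma_i(X_\bfn))\longrightarrow\int G(|\varphi|)\,d\mu
\end{equation}
for $G(s)=s^{2j}$. The quantities $\rank X_\bfn/d_\bfn$ are bounded and $\mu(\varphi\ne0)$ is finite. By the Weierstrass theorem, \eqref{eq-moments} thus holds for every $G\in C[0,M]$ with $G(0)=0$. Squeezing $\mathbf 1_{(s,\infty)}$ between continuous functions that vanish at $0$, we obtain
\[
h_\bfn(s):=\frac{\#\{i:\sigma_i(X_\bfn)>s\}}{d_\bfn}\longrightarrow h(s):=\mu(|\varphi|>s)
\]
whenever $s>0$ and $\mu(|\varphi|=s)=0$. This excludes only countably many $s$.

Given $\varepsilon>0$, choose such points $s_1<\dots<s_r$ with $s_1\le\varepsilon$, $s_{j+1}-s_j\le\varepsilon$ and $s_r\ge M$. The functions $h_\bfn$ and $h$ are non-increasing and vanish on $[M,\infty)$. By \eqref{eq-p} and \eqref{eq-q}, $p(X_\bfn)$ is within $\varepsilon$ of $\min_j\{s_j+h_\bfn(s_j)\}$, and $q(\varphi)$ is within $\varepsilon$ of $\min_j\{s_j+h(s_j)\}$. The first minimum converges to the second. As $\varepsilon$ is arbitrary, $p(X_\bfn)\to q(\varphi)$.
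\end{proof}

\subsection{Passing to the closure}

Let $\Gamma_0=\{(K(\varphi),\varphi):\varphi\in\mathcal P\}$, and let $\Gamma$ be its closure in $\X$.

\begin{prop}\label{prop-gamma}
The following hold.
\begin{itemize}
\item[(i)] $\Gamma$ is a $*$-subalgebra of $\X$.
\item[(ii)] $\rho(A)=q(f)$ for every $(A,f)\in\Gamma$.
\item[(iii)] If $f\in L^0$ vanishes outside $\Omega\times\T$, then $(A,f)\in\Gamma$ for some $A\in\M$.
\item[(iv)] $e_U\in\Gamma$ for every region $U$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The set $\Gamma_0$ is a linear space. By Lemma \ref{lem-band}(i), adjoints and products of its elements are at distance zero from $\Gamma_0$, and so lie in $\Gamma$. Linear operations and adjoints are continuous, so it remains to treat products.

Let $u\in\Gamma$. For $w\in\Gamma_0$ and $0<\lambda\le1$, we have $\nu(\lambda u)\le\nu(u-w)+\nu(\lambda w)$. The first term can be made arbitrarily small by the choice of $w$, and the second is $O(\lambda)$ because both components of $w$ are uniformly bounded. Hence $\nu(\lambda u)\to0$ as $\lambda\to0$. If $w_m\to0$ in $\X$, then \eqref{eq-prod} applied to $(\lambda u)(\lambda^{-1}w_m)$ gives $\limsup_m\nu(uw_m)\le\nu(\lambda u)$. Therefore $uw_m\to0$, and likewise $w_mu\to0$.

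Now let $u,v\in\Gamma$ be limits of $u_m,v_m\in\Gamma_0$. By the preceding paragraph and \eqref{eq-prod},
\[
u_mv_m-uv=(u_m-u)v+u(v_m-v)+(u_m-u)(v_m-v)\longrightarrow0.
\]
Since $u_mv_m\in\Gamma$, we get $uv\in\Gamma$.

(ii) The identity holds on $\Gamma_0$ by Lemma \ref{lem-band}(ii), and it passes to limits by the triangle inequality.

(iii) Since $\mu(\Omega\times\T)=1$, the truncations $f\mathbf 1_{\{|f|\le m\}}$ lie in $L^2(\mu)$ and converge to $f$ in measure. As $\mathcal P$ is dense in $L^2(\mu)$, there are $\varphi_m\in\mathcal P$ with $q(\varphi_m-f)\to0$. By (ii), the sequence $(K(\varphi_m))_m$ is $\rho$-Cauchy. Take for $A$ its limit, given by Lemma \ref{lem-complete}.

(iv) Choose a non-empty open set $V$ with compact closure in the interior of $U$. Choose $\chi\in C_c(\R^d)$ supported in the interior of $U$ and equal to $1$ on $V$, and put $w=(K(\chi),\chi)\in\Gamma_0$. For large $\bfn$, every lattice point in the support of $\chi$ belongs to $\Theta_{\bfn,U}$. Hence $e_U-w=(e_U-e_V)(e_U-w)$, except for finitely many $\bfn$. By \eqref{eq-cut}, $\nu(e_U-w)\le|U\setminus V|/|\Omega|$, and $V$ can be chosen to make this arbitrarily small.
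\end{proof}

\section{The algebra of unbounded GLT as a corner}\label{sec-UGLT}

For a region $U$, set $\Gamma_U=\Gamma\cap\X_U$. By Proposition \ref{prop-gamma}(i) and (iv),
\[
\Gamma_U=e_U\Gamma e_U.
\]
This is a $*$-algebra with unit $e_U$, and it is closed in $\X_U$. Since restriction is continuous, $e_U\Gamma_0e_U$ is dense in it.

\subsection{Identification of the three classes}

\begin{thm}\label{thm-corner}
Let $Q$ be a hypercube, and let $V$ be a non-empty bounded open set with $|\partial V|=0$. The sets of GLT pairs over $Q$, of reduced GLT pairs over $V$, and of unbounded GLT pairs over $\Omega$ are $\Gamma_Q$, $\Gamma_V$ and $\Gamma_\Omega$, respectively.
\end{thm}

\begin{proof}
\textbf{Step 1: hypercubes.} The restriction of $D_\bfn(a)J_\bfn^\bfk$ to $\Theta_{\bfn,Q}$ is $D^Q_\bfn(a|_{\overline Q})T_{l\bfn}(\ek)$. Every continuous function on $\overline Q$ extends to an element of $C_c(\R^d)$. So the pairs \eqref{eq-basic} are exactly the elements of $e_Q\Gamma_0e_Q$, whose closure in $\X_Q$ is $\Gamma_Q$.

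\textbf{Step 2: bounded domains.} For any hypercube $Q\supset V$, Step 1 shows that the reduced pairs form the set $e_Ve_Q\Gamma e_Qe_V=e_V\Gamma e_V=\Gamma_V$.

\textbf{Step 3: the domain $\Omega$.} Let $u=(A,f)\in\X_\Omega$, let $\{\Omega_t\}_t$ be a regular exhaustion, and write $e_t=e_{\Omega_t}$. We have $u-e_tue_t=(e_\Omega-e_t)u+e_tu(e_\Omega-e_t)$, so \eqref{eq-cut} gives
\begin{equation}\label{eq-exhaust}
\nu(u-e_tue_t)\le2\,\frac{|\Omega\setminus\Omega_t|}{|\Omega|}\longrightarrow0.
\end{equation}

Suppose that $u$ satisfies Definition \ref{def-unbounded} with this exhaustion. The pairs $(B_t,f_t)$ lie in $\Gamma$ by Step 2. They converge to $u$: the matrices by (b), and the functions by (a) and \eqref{eq-exhaust}. Hence $u\in\Gamma_\Omega$.

Conversely, suppose that $u\in\Gamma_\Omega$, and put $(B_t,f_t)=e_tue_t$. By Step 2 this is a reduced GLT pair over $\Omega_t$. Conditions (a) and (d) hold by construction, (b) follows from \eqref{eq-exhaust}, and (c) follows from Lemma \ref{lem-count}.
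\end{proof}

\subsection{Equivalence with measurable functions and algebra properties}

By Theorem \ref{thm-corner}, $A\glt f$ if and only if $(A,f)\in\Gamma_\Omega$.

\begin{proof}[Proof of Theorem \ref{thm-isometry}]
If $A\glt f$ and $A'\glt g$, then $(A-A',f-g)\in\Gamma$. Proposition \ref{prop-gamma}(ii) gives
\[
d_{a.c.s.}(A,A')=d_{m,\Omega}(f,g).
\]
Taking $A=A'$ shows that the symbol is unique. The same identity shows that $\Phi_\Omega$ is well defined on the quotient and is an isometry. Given a measurable $f$ on $\Omega\times\T$, Proposition \ref{prop-gamma}(iii) provides $(A,f)\in\Gamma$. Then $e_\Omega(A,f)e_\Omega$ lies in $\Gamma_\Omega$ and has second component $f$, so $\Phi_\Omega$ is surjective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-algebra}]
Items (i)--(iii) say that $\Gamma_\Omega$ is a $*$-algebra, which we already know.

For (iv), all matrices have size $d_\bfn$, and $I$ is the identity. By surjectivity there is $B\glt f^{-1}$. Then $I-BA\glt0$, so $\rho(I-BA)=0$. We can therefore write
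\[
I-B_\bfn A_\bfn=S_\bfn+E_\bfn,\qquad \rank S_\bfn=o(d_\bfn),\qquad\|E_\bfn\|\to0,
\]
and we may assume that $\|E_\bfn\|<1$ for all $\bfn$. The matrices $W_\bfn=(I-E_\bfn)^{-1}$ satisfy $\|W_\bfn-I\|\to0$. Since $\Gamma_\Omega$ is closed, $W\glt1$, and hence $C:=WB\glt f^{-1}$.

Now $I-C_\bfn A_\bfn=W_\bfn S_\bfn$, and this matrix acts as the identity on $\ker A_\bfn$. Thus
\[
\rank(I-A_\bfn A_\bfn^\dagger)=\dim\ker A_\bfn\le\rank S_\bfn.
\]
It follows that
\[
A_\bfn^\dagger-C_\bfn=(I-C_\bfn A_\bfn)A_\bfn^\dagger-C_\bfn(I-A_\bfn A_\bfn^\dagger)
\]
has rank at most $2\rank S_\bfn=o(d_\bfn)$. So $\rho(A^\dagger-C)=0$, and closedness gives $A^\dagger\glt f^{-1}$.
\end{proof}

The construction also describes $\mathcal G_\Omega$ without reference to exhaustions. Let $D_\bfn^\Omega(a)$ and $T_\bfn^\Omega(\ek)$ be the restrictions of $D_\bfn(a)$ and $J_\bfn^\bfk$ to $\Theta_{\bfn,\Omega}$.

\begin{cor}\label{cor-generators}
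Among sequences of size $d_\bfn$, the class $\mathcal G_\Omega$ is the a.c.s. closure of the linear span of the sequences $\{D_\bfn^\Omega(a)T_\bfn^\Omega(\ek)\}_\bfn$, with $a\in C_c(\R^d)$ and $\bfk\in\Z^d$.
\end{cor}

\begin{proof}
The span consists of the matrix components of $e_\Omega\Gamma_0e_\Omega$, so it is dense in $\mathcal G_\Omega$. If $B_m\glt f_m$ and $\rho(B_m-A)\to0$, then $(f_m)_m$ is Cauchy in measure by Theorem \ref{thm-isometry}. It converges to some $f$, and $(A,f)\in\Gamma_\Omega$ by closedness.
\end{proof}

\section{Conclusions and open problems}\label{sec-final}

The classical, reduced and unbounded GLT classes are corners of one closed $*$-algebra, and the two main theorems of \cite{AS} follow from this description. We end with three comments.

\begin{enumerate}
\item[(a)] An explicit construction of $\mathcal G_\Omega$ from Toeplitz and diagonal sampling sequences is asked for in \cite[Section 8(a)]{AS}. Corollary \ref{cor-generators} gives one, with closure understood in the a.c.s. sense.

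\item[(b)] Replacing $\Omega$ by another non-empty open set of finite measure changes $\nu$ by at most a constant factor, so $\Gamma$ does not depend on $\Omega$. Unbounded GLT sequences over different domains therefore belong to the same algebra. By Proposition \ref{prop-gamma}(ii), the $\rho$-distance between two of them equals the $q$-distance between their symbols, extended by zero. This offers a notion of convergence for the moving domains discussed in \cite[Section 8(d)]{AS}. Its use for concrete discretizations remains to be studied.

\item[(c)] We have not treated matrix-valued symbols, non-uniform grids, or domains of infinite measure. For the last of these, the grids may be infinite and Lemma \ref{lem-count} no longer provides a normalization, so a different setting is needed.
\end{enumerate}

\end{document}
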